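# Do uncommon priors wash out? Bayesian learning with three or more players

Claude

*Autonomous unpublished manuscript*

**Summary.** In the model of Nyarko (1998), the players of an infinitely repeated game hold different priors, but an absolute continuity condition makes their forecasts merge. We ask whether play then comes to resemble, in total variation, play under *some* common prior. It does when there are two players with mutually absolutely continuous priors, and it does in generic games with myopic players. We show that it can fail in *every* game with three or more sufficiently patient players and a strictly individually rational feasible payoff. An arbitrarily small disagreement can keep play singular, after every history, to the play of every Bayesian equilibrium with independent types.

We also show what survives. Under Nyarko's assumptions there is always a single strategy profile which forecasts play and whose continuations converge to Nash, rather than subjective, equilibria. With three players this convergence can be arbitrarily slow.

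**JEL Classification Numbers:** C72, C73, D83.

## 1 Introduction

### 1.1 The question and the main ideas

Jordan (1991, 1995) showed that when privately informed players share a prior with independent types, their forecasts converge to Nash equilibria of the true game. Nyarko (1998) replaced the common prior by an absolute continuity condition. The players' forecasts then merge in total variation, and their weak limit points are still distributions of Nash play. This suggests that the difference in priors is transient, so that Nyarko's players eventually behave like Jordan's. We ask whether they do.

We give the common prior model a great deal of freedom. At each date it may start afresh, with a new type space, a new prior and a new Bayesian equilibrium. It must give the true payoffs positive probability, however small, and conditional on those payoffs it must approximately reproduce the distribution of future play. If this can be done with vanishing error, we say that the priors *wash out*.

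Our main result, Theorem 3.1, shows that with three or more patient players the priors need not wash out. The stage game need only satisfy the hypothesis of the Nash folk theorem. In the construction payoffs and rationality are commonly known, all players but one have correct beliefs, and the remaining player's prior is equivalent and arbitrarily close to the truth. The best approximation nevertheless has the largest possible error at every date. Propositions 3.2 and 3.3 show that neither the third player nor patience can be dispensed with.

We then ask whether Jordan's *conclusion* can be recovered even though his model cannot. Jordan has one strategy profile whose continuations approach the Nash set. Nyarko has one profile for each player, and points out in his footnote 4 that their continuations need not approach that set. Theorem 4.1 splices these profiles into one whose continuations do. Theorem 4.2 shows that no rate can be added to this statement.

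### 1.2 Example (*betting on a coin*)

Three myopic players choose $c_1,c_2,c_3\in\{-1,1\}$ at each date $t$, and each receives

$$G_t(c)=c_1c_2+c_1c_3-\varepsilon_tc_3. \tag{1.1}$$

All three toss fair coins. Players 1 and 2 know this, so they are indifferent. Player 3 believes that player 1's coin has mean $\varepsilon_t$, so she too is indifferent. If $\sum\varepsilon_t^2<\infty$, her belief has the same null sets as the truth.

Now suppose that players 2 and 3 had a common forecast $x_t$ of that mean. By tossing coins they would forgo $|x_t|$ and $|x_t-\varepsilon_t|$ respectively, which add up to at least $\varepsilon_t$. A common prior can attribute such losses to types with other payoffs. But those types must then reveal themselves, and so they can account only for a summable sequence of losses. The explanation therefore fails when $\varepsilon_t$ is square summable but not summable.

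These payoffs vary with time and are highly degenerate. The proof of Theorem 3.1 builds them out of the continuation payoffs of a fixed repeated game. □

## 2 The model

### 2.1 Terminology

$\mathcal P(X)$ is the set of probabilities on $X$, and $\|p-q\|=\sup_E|p(E)-q(E)|$. On a finite set, the squared Hellinger distance is

$$H(p,q)=\sum_x\left(\sqrt{p(x)}-\sqrt{q(x)}\right)^2.$$

It satisfies $\|p-q\|^2\le H(p,q)\le2\|p-q\|$. It is subadditive over products and does not increase on passing to marginals, and $\sqrt H$ is a metric.

### 2.2 Actions and strategies

The set of players $I$ and the action sets $S_i$ are finite, and $S=\prod_iS_i$. Actions are publicly observed, and $s^N$ is the history of the first $N$ dates. $F=\prod_iF_i$ is the compact set of behavior strategy profiles. A profile $f$ induces a distribution of play $m(f)\in\mathcal P(S^\infty)$, and $f|h$ is its continuation after the history $h$. For $P\in\mathcal P(S^\infty)$, $P(h)$ is the probability of $h$ and $P_h$ is the conditional distribution of the play that follows $h$.

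### 2.3 Types and payoffs

An *attribute* $\theta_i=(u_i,\delta_i)$ consists of a payoff function $u_i:S\to[0,1]$ and a discount factor $\delta_i\in[0,1)$. Let $V_i(\theta_i,f)$ be the expectation of $(1-\delta_i)\sum_n\delta_i^{n-1}u_i(s_n)$ under $m(f)$. Define the *losses*

$$e_i(\theta_i,f)=\max_{f_i'}V_i(\theta_i,f_i',f_{-i})-V_i(\theta_i,f),\qquad e(\theta,f)=\max_ie_i(\theta_i,f).$$

They are continuous in $f$. Hence $e(\theta,f_N)\to0$ if and only if every cluster point of the sequence $f_N$ is a Nash equilibrium of the game $\theta$.

Player $i$'s type lies in a complete separable metric space $T_i$, which is mapped continuously into a compact set of attributes. Put $\Omega=T\times F\times S^\infty$.

### 2.4 Priors

A *prior* is a probability $\mu$ on $\Omega$ under which the pairs $(\tau_j,f_j)$, $j\in I$, are independent, and play has conditional distribution $m(f)$. Player $i$ is *rational under* $\mu$ if almost surely her strategy maximizes her expected payoff given her type. When $\delta_i=0$, each of her actions must maximize her current expected payoff given her type and the history. These are Nyarko's conditions (2.3)–(2.5).

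Each player $i$ has a prior $\mu_i$ under which she is rational. The true distribution is $\mu^*\in\mathcal P(\Omega)$, under which play also has conditional distribution $m(f)$. The marginals of $\mu_i$ and $\mu^*$ on $S^\infty$ are $P^i$ and $P^*$. We use Nyarko's condition (GGH) and the stronger condition (GH):

- **(GGH)** For each $i$, the marginal of $\mu^*$ on $T_i\times S^\infty$ is absolutely continuous with respect to that of $\mu_i$.
- **(GH)** The measures $\mu^*$ and $\mu_i$, $i\in I$, all have the same null sets.

A *common prior* is a prior under which every player is rational. It is a Bayesian equilibrium with independent types, as in Jordan (1995).

### 2.5 Kuhn representations and consensus profiles

By Kuhn's theorem, the marginal of a prior on each $F_j$ is realization equivalent to a behavior strategy. The resulting profile is the prior's *Kuhn representation*. Let $f^i$ be that of $\mu_i$, so that $P^i=m(f^i)$. We use the following part of Nyarko (1998, Theorem 3.1): under (GGH),

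$$e_i(\theta_i,f^i|s^N)\to0\quad\text{for every }i,\quad\mu^*\text{-almost surely}. \tag{2.1}$$

Call $g\in F$ a *consensus* if $P^*\ll m(g)$. The theorem of Blackwell and Dubins (1962) states that

$$P\ll Q\quad\text{implies}\quad\|P_{s^N}-Q_{s^N}\|\to0\quad P\text{-almost surely}. \tag{2.2}$$

So the forecasts of a consensus merge with the truth, and under (GGH) with those of every player.

### 2.6 Common prior distributions

Let $\mathrm{CD}(\theta)$ be the set of distributions of play conditional on $\theta$, as $\mu$ ranges over all common priors, on all type spaces, with $\mu(\theta)>0$. When discount factors are positive, it contains the play of every Nash equilibrium of $\theta$.

The set $\mathrm{CD}(\theta)$ is closed under continuation. Conditioning on a history preserves independence, because the likelihood factors over the players, and optimal strategies remain optimal after the histories they reach.

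Suppose that $\mu^*(\theta)>0$, and let $P^\theta$ be the true distribution of play conditional on $\theta$. The priors *wash out at* $\theta$ if

$$\inf_{\nu\in\mathrm{CD}(\theta)}\|P^\theta_{s^N}-\nu\|\to0\quad P^\theta\text{-almost surely}. \tag{2.3}$$

## 3 Priors which do not wash out

Let $\underline v_i$ be player $i$'s minmax payoff against independent mixed actions. A payoff vector is *feasible* if it lies in the convex hull of $u(S)$.

**Theorem 3.1.** *Let $u$ be a stage game in which at least three players have more than one action, and suppose that some feasible $v$ has $v_i>\underline v_i$ for all $i$. For every $\delta$ sufficiently close to one and every $\alpha>0$, there are $\mu^*$ and $\{\mu_i\}$ obeying (GH) such that:*

*(a) every type of each player $i$ has the attribute $\theta_i=(u_i,\delta)$;*

*(b) $\mu_i=\mu^*$ for all players but one, and $\|\mu_i-\mu^*\|\le\alpha$ for that player;*

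*(c) for every history $h$ with $P^*(h)>0$, $P^*_h$ is singular to every element of $\mathrm{CD}(\theta)$.*

*In particular, the infimum in (2.3) equals one at every date.*

The next two results delimit the theorem.

**Proposition 3.2.** *With two players, (GH) implies that some common prior has the same null sets as $\mu^*$. The priors wash out at every $\theta$ with $\mu^*(\theta)>0$.*

Call an equilibrium of a stage game *regular* if actions outside its support are strictly inferior, and the indifference equations on its support have an invertible derivative. For almost all payoffs, every equilibrium is regular (Harsanyi 1973).

**Proposition 3.3.** *Assume (GGH) and $\mu^*(\theta)>0$. If all discount factors in $\theta$ are zero and all equilibria of its stage game are regular, then the priors wash out at $\theta$.*

## 4 Convergence to Nash rather than subjective equilibria

In (2.1) each player's loss is evaluated at her own profile $f^i$. These profiles may differ forever after histories of small or zero probability. One profile can nevertheless serve for all.

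**Theorem 4.1.** *Under (GGH) there is a consensus $g$, depending only on the priors $\{\mu_i\}$, such that $e(\theta,g|s^N)\to0$ $\mu^*$-almost surely. Thus every cluster point of $g|s^N$ is a Nash equilibrium of the true game.*

Here the attributes may be continuously distributed. The profile $g$ follows the beliefs of whichever player most recently did something unexpected.

When the true attribute vector has positive probability, a common prior gives more than convergence: the losses of its Kuhn representation are summable (Lemma A.2). Without a common prior, no such guarantee is possible.

**Theorem 4.2.** *There is a three-player stage game with the following property. Let the common discount factor be any $\delta\in(0,1)$, and let $\varphi:[0,\infty)\to[0,1]$ be nondecreasing and positive on $(0,\infty)$. Then there are $\mu^*$ and $\{\mu_i\}$ obeying (GGH), with one type per player, such that every consensus $g$ satisfies*

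$$\sum_N\varphi\big(e(\theta,g|s^N)\big)=\infty\quad P^*\text{-almost surely}.$$

## 5 Comparison with the literature

Kalai and Lehrer (1993a) proved that under absolute continuity, play is eventually close in total variation to that of an *approximate* Nash equilibrium. The work closest to Theorem 3.1 is Levy (2015). He gave examples in which play remains singular to that of every *exact* equilibrium, and showed that even Bayesian equilibrium play can remain distant from all equilibria of the true game. The insight that vanishing incentive errors can leave a permanent trace is his.

Our construction also satisfies the Kalai–Lehrer assumption once its coins are read as behavior strategies. It goes beyond Levy's examples in two respects. It applies to every game covered by the hypothesis of Theorem 3.1, and it excludes all Bayesian equilibria with independent types as well as all Nash equilibria.

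That a third player creates a need for agreement is familiar from Fudenberg and Levine (1993) and Aumann and Brandenburger (1995). Proposition 3.2 is the standard device, used in the latter paper, of pairing the two players' conjectures. The delivery of continuation payoffs by pure paths follows Sorin (1986) and Fudenberg and Maskin (1991).

Treating a deviator as she expects to be treated is how Kalai and Lehrer (1993b) and Fudenberg and Levine (1993) obtain Nash play from subjective or self-confirming equilibrium. Nyarko applies this to each limit point separately. Theorem 4.1 produces one profile for all dates, in a setting where unexpected actions may keep occurring on the true path. Alon et al. (2022) study a different problem of attributing improbable outcomes to a player.

As for rates, Jordan (1992) obtains exponential convergence to regular equilibria for myopic players with a sufficiently uniform common prior. Sandroni and Smorodinsky (1999) show that absolute continuity implies a rate for the merging of forecasts. By Theorem 4.2, it implies none for the losses of a consensus.

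## 6 Conclusion

Merging of forecasts is enough to recover Jordan's convergence statement, but with three patient players it is not enough to recover his model.

Theorem 3.1 concerns distributions of play, and it maintains the independence assumption of Jordan and Nyarko. Its play could be reproduced by a correlating device that announced the coins publicly. We have not determined whether two patient players' priors wash out under (GGH) alone, or whether Theorem 4.2 holds for an open set of stage games.

## Appendix

**Lemma A.1.** *Let $P\in\mathcal P(S^\infty)$, $Q=m(g)$ and $R_N=Q(s^N)/P(s^N)$. Fix dates $n_1<n_2<\cdots$. Let $H_t$ be the value of $H$ for the distributions of the first $n_{t+1}-n_t$ dates under $P_{s^{n_t}}$ and $m(g|s^{n_t})$.*

*(a) $R_N$ converges $P$-almost surely to a finite limit $R$, the density of the part of $Q$ that is absolutely continuous with respect to $P$. In particular, $P\ll Q$ if and only if $R>0$ $P$-almost surely.*

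*(b) $\sum_tH_t<\infty$ $P$-almost surely on $\{R>0\}$.*

*(c) If $Q$ gives every history positive probability, $n_t=t$, and $\sum_tH_t<\infty$ $P$-almost surely, then $P\ll Q$.*

*Proof.* Parts (a) and (c) are classical; see Shiryaev (1996, Chapter VII, §6). For (b),

$$E_P\left[\sqrt{R_{n_{t+1}}}\mid s^{n_t}\right]=\sqrt{R_{n_t}}\,(1-H_t/2).$$

So $\sqrt{R_{n_t}}\exp(\frac12\sum_{k<t}H_k)$ is a nonnegative supermartingale, and is almost surely bounded. □

**Lemma A.2.** *Let $\mu$ be a common prior with Kuhn representation $g$, and let $\mu(\theta)>0$. Conditional on $\theta$, $\sum_Ne(\theta,g|s^N)<\infty$ almost surely.*

*Proof.* Fix $i$. Call an action a *mistake* after $h$ if no best response of $\theta_i$ to $g_{-i}|h$ begins with it. Let $n^*$ be the date of player $i$'s first mistake. By rationality and independence, $n^*=\infty$ almost surely conditional on $\theta$.

Suppose that $n^*>N$. Let player $i$ follow $g_i$ after $s^N$ until it calls for a mistake, and from that date on play a best response instead. This strategy makes no mistakes, so it is optimal by discounted dynamic programming. It changes payoffs only from date $n^*$ onward. Hence on $\{n^*>N\}$,

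$$e_i(\theta_i,g|s^N)\le E_{m(g)}\left[\delta_i^{\,n^*-N-1}1\{n^*<\infty\}\mid s^N\right].$$

Summing over $N$ gives $E_{m(g)}\sum_{N<n^*}e_i(\theta_i,g|s^N)\le1/(1-\delta_i)$. The sum is therefore finite $\mu$-almost surely, for each $i$. □

### Proof of Theorem 3.1

Let players 1, 2 and 3 each have two actions labelled $\pm1$, and fix one action for every other player. We identify $c\in\{-1,1\}^3$ with the resulting action profile.

*Step 1: Promised payoffs.* Moving $v$ slightly, we may take it in the relative interior of the feasible set. Let $B(\rho)$ be the closed Euclidean ball of radius $\rho$ about $v$ in the affine hull of $u(S)$. Choose $r\in(0,1]$ and $\gamma>0$ such that every $w\in B(2r)$ is feasible and has $w_i\ge\underline v_i+\gamma$ for all $i$.

No $u_i$ is constant, since $v_i>\underline v_i$. So there is a vector $b$ parallel to the affine hull with

$$|b|\le r/12,\qquad\beta\equiv\min(|b_2|,|b_3|)>0.$$

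Let $\delta$ be large enough that

$$\lambda\equiv(1-\delta)/\delta\le\min\{\gamma,\ r^2/(4|I|)\}.$$

We may assume $\alpha\le1$. Put $\varepsilon_t=\alpha/(2t)$, so that $\sum\varepsilon_t^2\le\alpha^2$ and $\sum\varepsilon_t=\infty$.

Divide time into episodes. Episode $t$ consists of one *coin date* followed by $\ell_t$ *settlement dates*, where $\ell_t\ge4/\lambda$ and $\delta^{\ell_t}\le\varepsilon_t^2$. We define planned actions together with a promised payoff vector $w$, initially $v$.

At the $t$-th coin date all eight profiles $c$ are planned. With $G_t$ as in (1.1), the next promise $w'$ is defined by

$$(1-\delta)u(c)+\delta w'=w+G_t(c)b. \tag{A.1}$$

At a settlement date let $\rho=|w-v|$. Since $B(2r)$ is feasible, some $s\in S$ satisfies $(u(s)-v)\cdot(w-v)\ge2r\rho$. The first such $s$, in a fixed order, is the only planned profile, and

$$(1-\delta)u(s)+\delta w'=w. \tag{A.2}$$

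We claim that $w\in B(r)$ always, and that $w\in B(r/2)$ at coin dates. Note that $\lambda\sqrt{|I|}\le r/4$.

At a coin date with $w\in B(r/2)$, the point $z=w+G_t(c)b$ lies in $B(3r/4)$. So $w'=z+\lambda(z-u(c))$ lies in $B(r)$.

At a settlement date with $\rho\le r$, put $\rho'=|w'-v|$. If $\rho\le r/4$, then $\rho'\le r/2$. Otherwise

$$\rho'^2\le\rho^2+2\lambda(\rho^2-2r\rho)+\lambda^2|I|\le\rho^2-\lambda r^2/4.$$

So settlement preserves both $B(r)$ and $B(r/2)$, and returns the promise to $B(r/2)$ within $\ell_t$ dates. This proves the claim.

*Step 2: The priors.* For $j=1,2,3$, a type is a sequence in $\{-1,1\}^\infty$, as in Nyarko's coin-tossing example. Each other player has one type. Player $j\le3$ plays the $t$-th term of her type at the $t$-th coin date, and in all other respects everyone follows the plan. The first player to take an unplanned action is minmaxed forever, with ties broken by index.

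Under $\mu^*$ all the coins are independent and fair. Put $\mu_i=\mu^*$ for $i\ne3$. The prior $\mu_3$ differs only in that player 1's $t$-th coin has mean $\varepsilon_t$.

The value of $H$ between the two laws of that coin is at most $\varepsilon_t^2$. By Kakutani (1948), product measures with equivalent factors and summable $H$ are equivalent, so (GH) holds. Subadditivity gives $\|\mu_3-\mu^*\|\le\alpha$.

Under her own prior, each player assigns $G_t$ conditional mean zero whichever planned action she takes. For player 3 the mean is $c_3(\varepsilon_t-\varepsilon_t)$, and for the others it vanishes because the coins are fair. By (A.1) and (A.2), every planned action therefore gives $(1-\delta)u_i+\delta w_i'$ the expectation $w_i$. An unplanned action yields at most

$$(1-\delta)+\delta\underline v_i\le\underline v_i+\gamma\le w_i.$$

So every strategy which keeps to planned actions is optimal. All types are rational, and (a) and (b) hold.

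*Step 3: A lower bound on the loss.* Let $h$ be a planned history ending just before episode $t$, with promise $w$. Under $P_h^*$ the episode is uniformly distributed on eight paths. Let $f$ be any profile, and let $H$ be the squared Hellinger distance between this distribution and that of the first $\ell_t+1$ dates under $m(f)$. We claim that

$$\beta\varepsilon_t\le8e(\theta,f)+16H+2\varepsilon_t^2. \tag{A.3}$$

This is immediate if $H>1/32$, so assume $H\le1/32$. Under $m(f)$, each of the eight paths then has probability at least $(8^{-1/2}-32^{-1/2})^2=1/32$. All other paths together have probability at most $H$.

For $j\le3$, let $c_j$ be player $j$'s first action if it is $\pm1$, and zero otherwise. Under $m(f)$ the $c_j$ are independent, and each takes each of the values $\pm1$ with probability at least $1/8$. Let $x$ be the mean of $c_1$.

Fix $i\in\{2,3\}$ and put $Y_i=w_i+G_t(c)b_i$, which lies in $[0,1]$. By (A.1) and (A.2), player $i$'s realized discounted payoff is within $\delta^{\ell_t+1}\le\varepsilon_t^2$ of $Y_i$ on the eight paths. Let $W_i(a)$ be her expected payoff under $f$ given $c_i=a$. For $a=\pm1$,

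$$\big|W_i(a)-E[Y_i\mid c_i=a]\big|\le\varepsilon_t^2+8H.$$

She can move probability $1/8$ from the worse of these actions to the better, so $|W_i(1)-W_i(-1)|\le8e(\theta,f)$.

The difference $E[Y_i\mid c_i=1]-E[Y_i\mid c_i=-1]$ equals $2b_2x$ for $i=2$, and $2b_3(x-\varepsilon_t)$ for $i=3$. Hence both $2\beta|x|$ and $2\beta|x-\varepsilon_t|$ are at most the right side of (A.3). Averaging the two bounds proves (A.3).

*Step 4: Singularity.* Fix $h$ with $P^*(h)>0$ and put $P=P_h^*$. Let $\nu\in\mathrm{CD}(\theta)$ come from a common prior with Kuhn representation $g$. Put $Q=m(g)$ and

$$Z=\Big\{s^\infty:\sum_Ne(\theta,g|s^N)<\infty\Big\}.$$

Then $\nu\ll Q$, and $\nu(Z)=1$ by Lemma A.2.

Apply Lemma A.1 with the $n_t$ marking the starts of the episodes that follow $h$. On $Z\cap\{R>0\}$, both the losses and the $H_t$ are summable $P$-almost surely. Applying (A.3) to the continuations of $g$ would then give $\sum\varepsilon_t<\infty$, which is false.

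So $R=0$ $P$-almost surely on $Z$. By Lemma A.1(a), the restriction of $Q$ to $Z$ is singular to $P$. Hence so is $\nu$. □

### Proof of Proposition 3.2

Let $\mu$ be the prior whose marginal on $T_1\times F_1$ is that of $\mu_2$, and whose marginal on $T_2\times F_2$ is that of $\mu_1$. Its factors are equivalent to those of $\mu_1$, so it is equivalent to $\mu_1$, $\mu_2$ and $\mu^*$.

Player $i$ has the same belief about her opponent under $\mu$ as under $\mu_i$. The event that she optimizes against this belief has probability one under $\mu_i$, hence under $\mu$. So $\mu$ is a common prior.

If $\nu$ is its distribution of play conditional on $\theta$, then $P^\theta\ll\nu$ and $\nu_{s^N}\in\mathrm{CD}(\theta)$. Now apply (2.2). □

### Proof of Proposition 3.3

Write $P=P^\theta$, and let $p_N$ be the conditional distribution of $s_{N+1}$ given $s^N$. Let $x^i$ be the Kuhn representation of $\mu_i(\cdot\mid\theta_i)$. By (GGH), $P\ll m(x^i)$. At every history $h$ with $P(h)>0$, $x^i_i(h)$ is a stage best response to $x^i_{-i}(h)$.

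Put $y(h)=(x^i_i(h))_{i\in I}$, and let $q(h)$ be a stage equilibrium nearest to $y(h)$. Regular equilibria are isolated, so there are finitely many. A subscript $N$ will denote evaluation at $s^N$.

By Lemma A.1(b), $\sum_NH(p_N,x^i_N)<\infty$ almost surely for each $i$. The properties of $H$ in Section 2.1 then give

$$\sum_NH(p_N,y_N)<\infty,\qquad\sum_Nd_N^2<\infty,\quad\text{where }d_N=\max_i\|y_N-x_N^i\|.$$

Every cluster point of $y_N$ is therefore a stage equilibrium, and $\|y_N-q_N\|\to0$.

For large $N$, the support of $y_N$ contains that of $q_N$. The two supports are equal, because all other actions are strictly inferior near $q_N$. Player $i$ is indifferent over her support against $x^i_{-i,N}$, so $y_N$ solves the indifference equations up to an error $O(d_N)$. The inverse function theorem gives $\|y_N-q_N\|=O(d_N)$. Since the supports agree, $H(y_N,q_N)=O(d_N^2)$. Hence $\sum_NH(p_N,q_N)<\infty$.

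Form $\tilde q$ from $q$ by having each player randomize uniformly with probability $2^{-N}$ after histories of length $N$. Lemma A.1(c) gives $P\ll m(\tilde q)$. Also

$$\|m(\tilde q|s^N)-m(q|s^N)\|\le|I|2^{1-N}.$$

By (2.2), $\|P_{s^N}-m(q|s^N)\|\to0$. Finally, $q|s^N$ plays a stage equilibrium after every history, so $m(q|s^N)\in\mathrm{CD}(\theta)$. □

### Proof of Theorem 4.1

*Step 1: Construction.* Let $P$ be the probability whose density, relative to $\sum_iP^i$, is proportional to the minimum of the densities of the $P^i$. By (GGH) it is well defined, and $P^*\ll P\ll P^i$ for all $i$. By (2.2),

$$\xi_N\equiv\max_{i,j}\|m(f^i|s^N)-m(f^j|s^N)\|\to0\quad P\text{-almost surely}.$$

Choose increasing dates $N_k$ with $P(\sup_{N\ge N_k}\xi_N>1/k)\le2^{-k}$. Put $a_N=1/k$ for $N_k\le N<N_{k+1}$, and $a_N=1$ for $N<N_1$. By the Borel–Cantelli lemma, almost surely $\xi_N\le a_N$ for all large $N$. Define

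$$\eta_n=\frac1{1+\log(1/a_{\lfloor n/2\rfloor})}.$$

Then $\eta_n\downarrow0$, and $a_N/\eta_{N+K}^{|I|K}\to0$ for every fixed $K$.

We define $g$ and a *suspect* $j(h)\in I$ recursively. The initial suspect is player 1, and always

$$g(h)=f^{j(h)}(h).$$

Player $l$ *surprises* at date $n$ if her action has probability less than $\eta_n$ under $g_l(s^{n-1})$. If anyone surprises, the lowest-numbered such player becomes the suspect. Otherwise the suspect is unchanged.

*Step 2: $g$ is a consensus.* Identify $I$ with the integers modulo $|I|$. Using the same function $j(\cdot)$, define $g^k(h)=f^{j(h)+k}(h)$, so that $g^0=g$. At each history the $g^k(h)$ are a permutation of the $f^i(h)$. Hence

$$\prod_k\frac{m(g^k)(s^N)}{P(s^N)}=\prod_i\frac{P^i(s^N)}{P(s^N)}.$$

By Lemma A.1(a), the right side has a positive limit $P$-almost surely, and each factor on the left has a finite limit. Each of those limits is therefore positive, and $P^*\ll P\ll m(g)$.

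*Step 3: The losses vanish.* Fix $i$, $K$ and a history $s^N$ with $\xi_N\le a_N$. Let $h$ extend $s^N$ by fewer than $K$ dates, during which nobody other than $i$ surprises.

If $i$ has surprised during these dates, then $g(h)=f^i(h)$. If not, the suspect has remained some fixed $j$, and the extension has probability at least $\eta_{N+K}^{|I|K}$ under $m(f^j|s^N)$. Conditioning on an event of probability $\pi$ multiplies total variation distance by at most $2/\pi$. So in both cases

$$\|g(h)-f^i(h)\|\le\zeta_N\equiv2a_N/\eta_{N+K}^{|I|K}.$$

Whatever strategy $\sigma_i$ is played against $g_{-i}|s^N$, the probability that another player surprises within $K$ dates is at most $K\eta_N\sum_l|S_l|$. Coupling date by date, the distributions of the first $K$ dates under $(\sigma_i,g_{-i}|s^N)$ and $(\sigma_i,f^i_{-i}|s^N)$ differ by at most

$$\chi_N=K\Big(\zeta_N+\eta_N\sum_l|S_l|\Big).$$

The same bound holds for $g|s^N$ and $f^i|s^N$. Therefore

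$$e_i(\theta_i,g|s^N)\le e_i(\theta_i,f^i|s^N)+2\chi_N+2\delta_i^K.$$

Let $N\to\infty$, using (2.1) and $\chi_N\to0$. Then let $K\to\infty$. □

### Proof of Theorem 4.2

*Step 1: The game and the priors.* Let $S_1=S_2=\{0,1\}$ and $S_3=\{0,1,2\}$, with

$$u_2=u_3=s_1+1\{s_2=s_3=1\},\qquad u_1=2\cdot1\{s_1=1,\ s_3=2\}-u_2.$$

Here $s_j$ is player $j$'s action. Rescaling these payoffs into $[0,1]$ divides all losses by four, which is immaterial because $\varphi$ is arbitrary. Note that $0\le u_2\le2$ and $-u_2\le u_1\le s_1$.

Divide time into blocks $k=1,2,\ldots$. Block $k$ has $J$ episodes of $\ell+1$ dates each. Its parameters, with $J$ and $\ell\ge2$ integers, satisfy

$$\kappa=(k+1)^{-2},\quad q=\kappa^3\varphi(\kappa),\quad J\ge\max\{q^{-4},1/\varphi(q^2)\},\quad p=\frac{\kappa}{Jq},\quad\delta^\ell\le q^2.$$

In particular $p\le q^2$.

The true strategies ignore the history. At the first date of an episode, player 1 plays 1 with probability $p$, and player 3 plays 2 with probability $(1+\delta^2q)/2$. In all other cases the action is 0.

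Players 2 and 3 have correct beliefs. Neither can affect her own payoff, so both are rational.

Player 1's belief is correct except in one respect. She thinks that if she plays 1 at the first date of an episode, then with probability $q$ player 2 plays 1 at the second date, in which case players 2 and 3 both play 1 at the third. Her immediate expected gain $\delta^2q$ is exactly offset by the discounted expected cost. At other dates, playing 1 lowers her current payoff and has no further effect. So she too is rational.

The sum of $pq$ over all episodes is $\sum_k(k+1)^{-2}<\infty$. Hence the product of $1-q$ over the episodes in which player 1 plays 1 is almost surely positive. This product is the limit of $P^1(s^N)/P^*(s^N)$, so (GGH) holds.

*Step 2: Reduction to one episode.* Let $g$ be a consensus, write $e(h)=e(\theta,g|h)$, and put $a=(1-\delta)\delta^2/64$. Let $h$ have positive true probability and end just before an episode of block $k$. Let $H(h)$ be the squared Hellinger distance between the laws of that episode under $P_h^*$ and $m(g|h)$. We shall show that for all large $k$, uniformly in $h$,

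$$H(h)+\varphi(e(h))+E_{P^*}\big[\varphi(e(h'))\mid h\big]\ge a/J, \tag{A.4}$$

where $h'$ is the history one date later.

This suffices. Each late block contributes at least $a$ to the sum of the left side, while $\sum H(h)<\infty$ by Lemma A.1(b). The remaining two terms therefore have an infinite sum. The conditional Borel–Cantelli lemma for bounded nonnegative variables gives $\sum_N\varphi(e(s^N))=\infty$ almost surely.

Suppose then that (A.4) fails. It follows that $e(h)<q^2$ and that the two laws of the episode are within $q^2$ in total variation.

*Step 3: Player 1 cannot be punished enough.* Let $h'$ be $h$ followed by $(1,0,0)$ or by $(1,0,2)$. Its true conditional probability $\pi$ is at least $p/4$. So

$$\varphi(e(h'))<\frac{4a}{Jp}=\frac{4aq}{\kappa}\le\varphi(\kappa),$$

and hence $e(h')<\kappa$.

Let $\eta$ be the probability under $g|h'$ that some nonzero action occurs in the remaining $\ell$ dates. If $\pi'$ is the conditional probability of $h'$ under $g$, then

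$$H(h)\ge\left(\sqrt\pi-\sqrt{\pi'(1-\eta)}\right)^2+\pi'\eta\ge\pi\eta.$$

Thus $\eta\le4aq/\kappa\le\kappa^2$.

View $g|h'$ as three independent lotteries over pure strategies. Call a pure strategy *quiet* if, during the next $\ell$ dates, it plays 0 as long as everyone has done so. Each player is non-quiet with probability at most $\eta$.

Let $U\ge0$ be the common realized discounted payoff of players 2 and 3. Then $EU\le2\eta+2q^2\le\kappa$. For $j=2,3$, conditioning her lottery on being non-quiet is a possible deviation whenever that event has positive probability. So

$$E[U\mid j\text{ is not quiet}]\le EU+e(h')\le2\kappa.$$

Conditioning also on player 1 being quiet, an independent event of probability at least $1/2$, at most doubles this bound. If all three are quiet, then $U\le2q^2$. Hence

$$E[U\mid1\text{ is quiet}]\le2q^2+8\eta\kappa\le2q^2+32aq.$$

Since $u_1\ge-u_2$, player 1 can obtain at least $-2q^2-32aq$ after $h'$.

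*Step 4: A profitable deviation.* After $h$, let player 1 play 1 and then use the strategy just found. The opponents' first actions have a distribution within $q^2$ of the true one. Her expected first stage payoff is therefore at least $\delta^2q-3q^2$. With probability at most $q^2$ neither history $h'$ occurs, and her continuation payoff is then at least $-2$. So the deviation yields at least

$$(1-\delta)\delta^2q-3q^2-(2q^2+32aq)-2q^2=32aq-7q^2.$$

Under $g|h$ she plays 1 during the episode with probability at most $p+q^2$. As $u_1\le s_1$, her payoff under $g|h$ is at most $p+q^2+\delta^{\ell+1}\le3q^2$.

Thus $e(h)\ge32aq-10q^2$. For large $k$ this contradicts $e(h)<q^2$, which proves (A.4). □

## References

1. Alon, N., Gunby, B., He, X., Shmaya, E., Solan, E.: Identifying the deviator. arXiv:2203.03744 (2022)
2. Aumann, R., Brandenburger, A.: Epistemic conditions for Nash equilibrium. Econometrica **63**, 1161–1180 (1995)
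3. Blackwell, D., Dubins, L.: Merging of opinions with increasing information. Annals of Mathematical Statistics **33**, 882–886 (1962)
4. Fudenberg, D., Levine, D. K.: Self-confirming equilibrium. Econometrica **61**, 523–545 (1993)
5. Fudenberg, D., Maskin, E.: On the dispensability of public randomization in discounted repeated games. Journal of Economic Theory **53**, 428–438 (1991)
6. Harsanyi, J. C.: Oddness of the number of equilibrium points: a new proof. International Journal of Game Theory **2**, 235–250 (1973)
7. Jordan, J. S.: Bayesian learning in normal form games. Games and Economic Behavior **3**, 60–81 (1991)
8. Jordan, J. S.: The exponential convergence of Bayesian learning in normal form games. Games and Economic Behavior **4**, 202–217 (1992)
9. Jordan, J. S.: Bayesian learning in repeated games. Games and Economic Behavior **9**, 8–20 (1995)
10. Kakutani, S.: On equivalence of infinite product measures. Annals of Mathematics **49**, 214–224 (1948)
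11. Kalai, E., Lehrer, E.: Rational learning leads to Nash equilibrium. Econometrica **61**, 1019–1045 (1993a)
12. Kalai, E., Lehrer, E.: Subjective equilibrium in repeated games. Econometrica **61**, 1231–1240 (1993b)
13. Levy, Y. J.: Limits to rational learning. Journal of Economic Theory **160**, 1–23 (2015)
14. Nyarko, Y.: Bayesian learning and convergence to Nash equilibria without common priors. Economic Theory **11**, 643–655 (1998)
15. Sandroni, A., Smorodinsky, R.: The speed of rational learning. International Journal of Game Theory **28**, 199–210 (1999)
16. Shiryaev, A. N.: Probability, 2nd edn. New York: Springer 1996
17. Sorin, S.: On repeated games with complete information. Mathematics of Operations Research **11**, 147–160 (1986)
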